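\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{definition*}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\title{The Gap Implies Indistinguishability:\\
A Short Proof of the Adaptivity Lower Bound for Non-smooth Convex Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we revisit the limits of parallel convex optimization. Balkanski and Singer showed that, for $o(n^{1/3}/\log n)$ rounds, a randomized algorithm with $\mathrm{poly}(n)$ queries per round cannot minimize a Lipschitz convex function of $n$ variables at a better rate than the subgradient method.

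We prove their theorem, with the same constants and with probability $1-n^{-\omega(1)}$, by one short induction whose hypothesis is the lower bound itself. An algorithm that has seen only large values cannot notice a new affine piece placed below them, and that piece keeps the values large for one more round. The hard functions are Nemirovski's. The analysis needs no auxiliary oracle, no conditioning, and no account of what the algorithm has learned.
\end{abstract}

\section{Introduction}

In this paper we look for the simplest reason why parallel queries fail to speed up non-smooth convex optimization. The relevant measure is \emph{adaptivity}, the number of rounds used by an algorithm that may ask polynomially many queries at once.

The hard instance has been known since Nemirovski~\cite{Nem94}. It is a maximum of affine pieces, and the intuition is that each round uncovers at most one of them. The work lies in making this rigorous for randomized algorithms. The pieces cannot be fitted to the realized queries, and if they are drawn at random in advance, then every answer reveals something about all of them. Existing proofs control this dependence by conditioning or by passing through a second, artificial oracle.
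\begin{center}
\emph{Can the lower bound be proved without this dependence ever arising?}
\end{center}

\subsection{Main result}

We show that it can, for the main theorem of Balkanski and Singer~\cite{BS18}. The \emph{error} of an algorithm on $f$ is $f(\hat\bx)-\min_{\W}f$, where $\hat\bx$ is its output and $\W$ is the domain. Norms are Euclidean, logarithms are natural, and $n\ge3$.

\begin{theorem}\label{thm:main}
Let $G,D>0$, $r\in[n]$ and $\W=\bigl[-\frac{D}{2\sqrt n},\frac{D}{2\sqrt n}\bigr]^n$. There is a family $\F_r$ of convex functions, with all subgradients of norm at most $G$, such that every $r$-adaptive algorithm has, on some $f\in\F_r$, error at least
\[
GD\left(\frac1{2\sqrt{r+1}}-\frac{(r+1/2)\log n}{\sqrt n}\right)
\]
with probability $1-n^{-\omega(1)}$. For $r=o(n^{1/3}/\log n)$ this bound is $(1-o(1))\frac{GD}{2\sqrt{r+1}}$.
\end{theorem}

Their bound for strongly convex functions follows from the statement of Theorem~\ref{thm:main} alone.

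\begin{theorem}\label{thm:strong}
Let $\lambda,G>0$, $r\in[n]$, and let $\W$ be the box above with $D=G/(\lambda\sqrt{r+1})$. There is a family of $\lambda$-strongly convex functions, with all subgradients at points of $\W$ of norm at most $G$, such that every $r$-adaptive algorithm has, on some member, error at least
\[
\frac{G^2}{\lambda}\left(\frac1{8(r+1)}-\sqrt{\frac{r+1}{n}}\,\frac{\log n}{2}\right)
\]
with probability $1-n^{-\omega(1)}$. For $r=o(n^{1/3}/\log n)$ this bound is $(1-o(1))\frac{G^2}{8\lambda(r+1)}$.
\end{theorem}

\paragraph{Some remarks.}
The hard function is fixed, and the probability is over the algorithm only. In~\cite{BS18} the probability is written as $\omega(1/n)$ and described as high; our statements cover both readings. We treat first-order oracles directly, and we do not assume that $r+1$ divides $n$. The only outside result used for these two theorems is Hoeffding's inequality.

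\subsection{Technical overview}

The proof in~\cite{BS18} checks two separate conditions, \emph{indistinguishability} and a \emph{gap} in value. Our observation is that a gap for $t-1$ rounds already provides the indistinguishability needed for $t$ rounds.

Suppose that on a function $f$ the algorithm sees only values above $c$ for $t-1$ rounds. Let it run on $f$ for one more round, and choose an affine function $\ell$ that lies slightly below $c$ at all the points queried. Now replace $f$ by $\max(f,\ell)$. No answer in the first $t-1$ rounds changes, so no query in the first $t$ rounds changes. At all these queries, $\ell$ keeps the value from falling much below $c$. A random $\ell$ works, because the run on $f$ does not involve $\ell$.

\subsection{Related work}

Building a hard function piece by piece against a \emph{deterministic} algorithm is the resisting oracle method of Nemirovski and Yudin~\cite{NY83}. Its parallel version, with random signs and decreasing offsets, is due to Nemirovski~\cite{Nem94}. Our family is the one in~\cite{BS18}, up to a shift and a constant piece. We also take from~\cite{BS18} the step that fixes one sign vector by averaging over the algorithm's randomness. There it is applied to an ``obfuscating oracle'' that changes from round to round and is later matched with a pair of functions.

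Other proofs for randomized algorithms draw all directions at random \cite{WS17,WWSMS18,DG20}. In particular, Diakonikolas and Guzm\'an~\cite{DG20} already gave a more direct argument than~\cite{BS18}. Bubeck et al.~\cite[Section~2.2]{BJLLS19} sketch the idea in a paragraph, and use a resampling game for their formal proof. Garg et al.~\cite{GKNS21} use truncated functions and a hybrid argument, which is close in spirit to our comparison of consecutive functions.

The shortest rigorous scheme we know is a coupling, which appears for other function classes in \cite[Proposition~3.1]{Dor26} and \cite[Proposition~3]{Liu26}. Applied here, it has five steps:
\begin{enumerate}\itemsep0pt
\item Define a simulated oracle that answers round $t$ using only the first $t$ pieces.
\item Check that the simulated queries of round $t$ depend only on the first $t-1$ directions.
\item Apply concentration to each round $t$ and each direction $i\ge t$, and deduce that piece $t$ dominates all later pieces in that round.
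\item Show by induction that the simulated and real runs agree.
\item Bound the value of the output.
\end{enumerate}
We keep the concentration inequality and one induction. Steps~1 and~2 disappear, since the algorithm is only ever run on a fixed member of the family. Step~3 becomes a comparison of one piece with two constants, since the later pieces do not exist yet. Steps~4 and~5 become a single statement about function values. We have not seen the proof arranged in this way, and it is this arrangement that we claim as new.

\subsection{Adaptivity}

All functions are defined on $\R^n$. As in the analysis of~\cite{BS18}, queries lie in $\W$. The answer to a query $\bx$ is $f(\bx)$ together with the subdifferential $\partial f(\bx)$. Thus two functions that agree near $\bx$ give the same answer.

\begin{definition*}
An algorithm is \textbf{$r$-adaptive} if it submits $r$ successive batches of $\mathrm{poly}(n)$ queries and then outputs a point of $\W$. Each batch, and the output, is a measurable function of a random seed and of the answers to earlier batches.
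\end{definition*}

We count the output as the only query of round $r+1$, and let $q=\mathrm{poly}(n)$ bound the total number of queries. We write $\Q_t(f)$ for the set of points queried in rounds $1,\dots,t$ of the run on $f$. Runs on different functions use the same seed.

\subsection{Paper organization}

Section~\ref{sec:family} defines the functions and Section~\ref{sec:induction} contains the induction. Section~\ref{sec:proof} sets the parameters. It ends with a further application, to the Euclidean ball, which is not needed for Theorems~\ref{thm:main} and~\ref{thm:strong}.

\section{The Hard Family of Functions}\label{sec:family}

Take $\W=[-1,1]^n$, $G=1$ and $r<n$ for now, and fix $\epsilon>0$. Choose $r+1$ disjoint blocks of $m=\lfloor n/(r+1)\rfloor$ coordinates. Let $V_t$ be the set of unit vectors with entries $\pm1/\sqrt m$ on block $t$ and $0$ elsewhere. Define the levels $c_t=\sqrt m-2t\epsilon$ and, for vectors $\bv_t\in V_t$, the functions
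\[
\ell_t(\bx)=\bv_t^\top\bx+c_t+\epsilon,\qquad f_0=0,\qquad f_t=\max(f_{t-1},\ell_t).
\]
The family $\F_r$ consists of all functions $f_0,\dots,f_{r+1}$ obtained in this way. Each $f_t$ is convex and $1$-Lipschitz. Its minimum over $\W$ is $0$, because $\ell_1,\dots,\ell_t$ are all negative at the point $-\sqrt m\,(\bv_1+\dots+\bv_t)\in\W$.

\section{The Induction on Rounds}\label{sec:induction}

Hoeffding's inequality~\cite{Hoe63} states that $\Pr[\,|\sum_j a_j\sigma_j|\ge\epsilon\,]\le2e^{-\epsilon^2/2}$ for independent uniform signs $\sigma_j$ and reals $a_j$ with $\sum_j a_j^2\le1$. For $\bx\in\W$ and $\bv$ uniform in $V_t$, the product $\bv^\top\bx$ is such a sum. Put $p=2qe^{-\epsilon^2/2}$.

\begin{lemma}\label{lem:main}
Let $\A$ be an $r$-adaptive algorithm and $0\le t\le r+1$. There are $\bv_1,\dots,\bv_t$ such that, with probability at least $1-tp$ over the seed,
\[
f_t(\bx)>c_t\quad\text{for all }\bx\in\Q_t(f_t).
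\]
\end{lemma}

\begin{proof}
For $t=0$ there are no queries. Let $t\ge1$, let $f_{t-1}$ be given by induction, and put $\Q=\Q_t(f_{t-1})$. This set has at most $q$ points and depends only on the seed. Draw $\bv_t$ uniformly from $V_t$, independently of the seed. By Hoeffding's inequality and a union bound, with probability at least $1-p$ we have $|\bv_t^\top\bx|<\epsilon$ on $\Q$, that is,
\begin{equation}\label{eq:between}
c_t<\ell_t(\bx)<c_{t-1}\quad\text{for all }\bx\in\Q.
\end{equation}
By averaging, we can fix $\bv_t$ so that \eqref{eq:between} has probability at least $1-p$ over the seed. Since $f_t=\max(f_{t-1},\ell_t)$, the event \eqref{eq:between} implies, for every $\bx\in\Q$:
\begin{itemize}\itemsep0pt
\item[(a)] if $f_{t-1}(\bx)>c_{t-1}$, then $f_t=f_{t-1}$ near $\bx$;
\item[(b)] $f_t(\bx)>c_t$.
\end{itemize}
With probability at least $1-tp$, both \eqref{eq:between} and the event of the induction hypothesis hold. Then (a) applies to every query in the first $t-1$ rounds on $f_{t-1}$. Replacing $f_{t-1}$ by $f_t$ therefore changes no answer in those rounds, and hence no query in the first $t$ rounds. So $\Q_t(f_t)=\Q$, and (b) is the claim.
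\end{proof}

\section{Proof of the Main Theorem}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $r=n$ the bound is negative and $\F_r=\{0\}$ suffices. For $r<n$, apply Lemma~\ref{lem:main} with $t=r+1$ and $\epsilon=\frac12\log n$. Except with probability $2(r+1)q\,n^{-(\log n)/8}=n^{-\omega(1)}$, the error on $f_{r+1}$ exceeds
\[
c_{r+1}=\sqrt m-(r+1)\log n\ \ge\ \sqrt{\frac n{r+1}}-(2r+1)\log n .
\]
Here we used $\sqrt m\ge\sqrt{n/(r+1)}-1$ and $r\log n\ge1$. This is the theorem for $G=1$ and $D=2\sqrt n$. In general, let $a=D/(2\sqrt n)$ and replace each $f$ by the $G$-Lipschitz function $Ga\,f(\bx/a)$ on $[-a,a]^n$. This rescales queries and answers by known factors and multiplies the error by $Ga$, which gives the stated bound. The ratio of its second term to its first is $O(r^{3/2}\log n/\sqrt n)$, which is $o(1)$ for $r=o(n^{1/3}/\log n)$.
\end{proof}

\subsubsection*{Strongly convex functions}

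\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Take the family of Theorem~\ref{thm:main} with parameters $G/2$ and $D$, and add $\frac\lambda2\|\bx\|^2$ to every member. The sums are $\lambda$-strongly convex. On $\W$ we have $\|\bx\|\le D/2$, so their subgradients there have norm at most $G/2+\lambda D/2\le G$.

An oracle for $f$ simulates one for $f+\frac\lambda2\|\cdot\|^2$, so an algorithm for the new family is also one for the old. The added term lies in $[0,\lambda D^2/8]$ on $\W$, so it reduces the error by at most $\lambda D^2/8$. By Theorem~\ref{thm:main}, the error on some member is, with probability $1-n^{-\omega(1)}$, at least
\[
\frac{GD}2\left(\frac1{2\sqrt{r+1}}-\frac{(r+1)\log n}{\sqrt n}\right)-\frac{\lambda D^2}8
=\frac{G^2}\lambda\left(\frac1{8(r+1)}-\sqrt{\frac{r+1}n}\,\frac{\log n}2\right).
\]
The asymptotic form follows as before.
\end{proof}

\subsubsection*{The Euclidean ball}

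On the ball, Bubeck et al.~\cite{BJLLS19} extended the $\Omega(1/\sqrt r)$ bound to nearly $\sqrt n$ rounds by adding a \emph{wall}, a convex function that hides the affine pieces from long queries. Our induction also gives a short proof of this result. The idea of the wall is theirs. We build it from a shifted norm rather than a power of the norm; a wall based on a shifted norm also appears in~\cite{MNS26}.

We use the spherical cap bound~\cite[Lemma~2.2]{Bal97}: if $\bv$ is a uniform unit vector in a $d$-dimensional subspace and $\|\bu\|\le1$, then $\Pr[\,|\bv^\top\bu|\ge\eta\,]\le2e^{-d\eta^2/2}$.

\begin{theorem}
Let $\W$ be a Euclidean ball of diameter $D$ and let $r=o(\sqrt n/\log n)$. Every $r$-adaptive algorithm has, on some convex $G$-Lipschitz function, error at least $(1-o(1))\frac{GD}{2\sqrt{r+1}}$ with probability $1-n^{-\omega(1)}$.
\end{theorem}

\begin{proof}
Let $k=r+1$, and rescale so that $G=1$ and $\W=\{\bx:\|\bx\|\le\sqrt k\}$. We must show that the error is at least $1-o(1)$. Put $\eta=\log n/\sqrt n$, $\epsilon=3\eta$ and $c_t=1-2t\epsilon$, so that $c_k=1-o(1)$. Take $n$ large enough that $6k\eta\le1$ and $k\le n/2$. For orthonormal $\bv_1,\dots,\bv_t$, define $\ell_1,\dots,\ell_t$ as before, and let
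\[
w_t(\bx)=\max\{\by^\top\bx:\ \|\by\|\le1,\ |\bv_i^\top\by|\le\eta\text{ for all }i\le t\}-1,
\qquad f_t=\max(w_t,\ell_1,\dots,\ell_t).
\]
These functions are convex and $1$-Lipschitz. If $\bx\in\W$ lies in the span of $\bv_1,\dots,\bv_t$, then $w_t(\bx)\le\eta\sum_i|\bv_i^\top\bx|-1\le k\eta-1<0$. In particular $f_k(-\sum_i\bv_i)<0$. So it suffices to prove Lemma~\ref{lem:main} for these functions with $p=4qe^{-n\eta^2/4}=n^{-\omega(1)}$. For this we only need a $\bv_t$ for which (a) and (b) hold on $\Q=\Q_t(f_{t-1})$ with probability at least $1-p$.

For $\bx\in\Q$, let $\bz$ be its component orthogonal to $\bv_1,\dots,\bv_{t-1}$. If $\bz\ne0$, every maximizer $\by$ in $w_{t-1}(\bx)$ has norm $1$, since otherwise it could be improved along $\bz$. The maximizers form a convex set, so $\by$ is unique. By the cap bound, a union bound and averaging, there is a unit vector $\bv_t$ orthogonal to $\bv_1,\dots,\bv_{t-1}$ such that, with probability at least $1-p$,
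\[
|\bv_t^\top\bz|<\eta\|\bz\|\quad\text{and}\quad|\bv_t^\top\by|<\eta\qquad\text{for all }\bx\in\Q\text{ with }\bz\ne0 .
\]
Assume this event, and consider first the wall. If $\bz\ne0$, then by compactness the maximizers at points near $\bx$ are near $\by$. They therefore satisfy the new constraint, and $w_t=w_{t-1}$ near $\bx$. If $\bz=0$, then $w_t(\bx)\le w_{t-1}(\bx)<0\le c_{t-1}$, so under the hypothesis of (a) neither wall is active near $\bx$.

Now consider $\ell_t$, noting that $\bv_t^\top\bx=\bv_t^\top\bz$. If $\|\bz\|\le3$, then $c_t<\ell_t(\bx)<c_{t-1}$ as in \eqref{eq:between}. If $\|\bz\|>3$, then the vector $\bz/\|\bz\|$, which is feasible for $w_{t-1}$, gives
\[
w_t(\bx)=w_{t-1}(\bx)\ge\|\bz\|-1>1+\eta\|\bz\|>\max(\ell_t(\bx),c_t).
\]
In both cases (a) and (b) follow.
\end{proof}

\end{document}
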